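# The Complexity of Ferromagnetic Potts with Inconsistent Local Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the ferromagnetic $q$-state Potts model with local fields drawn from a fixed finite set. We classify every such set for $q=3$. For general $q$ we classify every set that is *inconsistent*, meaning that its fields can cancel one another. Suppose that the spins can be split into two blocks whose cluster weights satisfy the FKG condition. Then the partition function of an instance of size $N$ can be approximated within $e^{\varepsilon N}$ in randomised polynomial time, for every fixed $\varepsilon>0$. In all the other cases that we classify, approximation within $e^{cN}$ is NP-hard for some $c>0$, at every temperature and on graphs of bounded degree.

In particular, a single field with three distinct values, applied with either sign or omitted at each vertex, makes the problem NP-hard, although a ground state can be found with one minimum cut. For a sufficiently strong three-state field, with interaction strengths given in the input, constant-factor approximation remains hard when the signs are independent and random.

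## 1 Introduction

### 1.1 The Potts model with a fixed set of local fields

Fix $q\ge2$ and let $[q]=\{1,\dots,q\}$ be the set of spins. A *field* is a vector of positive rationals indexed by $[q]$. Given a graph $G=(V,E)$, edge weights $\lambda_e>1$ and a field $\mu_v$ at each vertex, the partition function of the ferromagnetic Potts model is

$$Z=\sum_{\sigma:V\to[q]}\ \prod_{e=uv\in E:\ \sigma(u)=\sigma(v)}\lambda_e\ \prod_{v\in V}\mu_v(\sigma(v)).\tag{1}$$

The case $q=2$ is the Ising model. Jerrum and Sinclair [15] gave a fully polynomial randomised approximation scheme (FPRAS) for it when the fields favour the same spin. Goldberg and Jerrum [10] showed that, with arbitrary fields, the Ising problem is equivalent to #BIS, the problem of approximately counting independent sets in bipartite graphs. They also showed that with arbitrary fields and $q>2$ the problem is equivalent to #SAT.

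Their two theorems mirror the corresponding optimisation problems. Fields that favour two spins lead to a minimum cut problem, and fields that favour three lead to the NP-hard multiterminal cut problem. One might therefore expect a ferromagnet to be NP-hard only when its ground states are. We show that this is false, and we identify the condition that marks the boundary.

Throughout, $\mathcal F$ is a finite set of fields containing the trivial field $\mathbf 1=(1,\dots,1)$. Products, powers and logarithms of fields are taken coordinatewise, and $\langle\mathcal F\rangle$ is the set of finite products of members of $\mathcal F$.

We call $\mathcal F$ *inconsistent* if there are reals $c_\varphi\ge0$ such that $\sum_{\varphi\in\mathcal F}c_\varphi\ln\varphi$ is a constant vector and $c_\varphi>0$ for some non-constant $\varphi$. For $q=2$ this says that each spin is favoured by some field, which is the situation studied in [10].

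For $A\subseteq[q]$, write $\Sigma_A(\alpha)=\sum_{x\in A}\alpha(x)$. A non-empty set $A$ is an *FKG block* if

$$\Sigma_A(\alpha\beta\gamma)\,\Sigma_A(\alpha)\ \ge\ \Sigma_A(\alpha\beta)\,\Sigma_A(\alpha\gamma)\qquad\text{for all }\alpha,\beta,\gamma\in\langle\mathcal F\rangle.\tag{2}$$

By Chebyshev's sum inequality, (2) holds if all the fields rank the spins of $A$ in the same order, with ties allowed. Conditions of this kind underlie the FKG inequalities for random-cluster models with fields [3, 6]. We say that $\mathcal F$ *splits* if $[q]$ can be partitioned into two FKG blocks.

Two spins are *equivalent* if every field in $\mathcal F$ gives them the same value. A spin $a$ is *selectable* if some field in $\langle\mathcal F\rangle$ attains its maximum exactly on the spins equivalent to $a$.

### 1.2 The complexity of approximating the partition function

We use the approximation-preserving (AP) reductions of Dyer, Goldberg, Greenhill and Jerrum [7]. Every problem in #P is AP-reducible to #SAT, and #SAT has an FPRAS relative to an NP oracle. So a rational-weighted partition function that is NP-hard to approximate is AP-interreducible with #SAT. For fixed $\mathcal F$ and rational $\lambda>1$, we consider the following problem.

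**Name.** Potts$(\mathcal F,\lambda)$.

**Instance.** A graph $G=(V,E)$ and a field $\mu_v\in\mathcal F$ for each $v\in V$. The size of the instance is $N=|V|+|E|$.

**Output.** The partition function (1), with $\lambda_e=\lambda$ for every edge.

Our main result is a dichotomy.

**Theorem 1** *Suppose that $\mathcal F$ is inconsistent or that $q\le3$. Let $\lambda>1$ be rational.*

*(i) If $\mathcal F$ splits then, for every fixed $\varepsilon>0$, a randomised polynomial-time algorithm approximates* Potts$(\mathcal F,\lambda)$ *within a factor $e^{\varepsilon N}$, with probability at least $3/4$.*

*(ii) Otherwise there are $c>0$ and $\Delta$ such that approximating* Potts$(\mathcal F,\lambda)$ *within a factor $e^{cN}$ is NP-hard on graphs of maximum degree $\Delta$. In particular,* Potts$(\mathcal F,\lambda)\equiv_{\rm AP}\#\mathrm{SAT}$.

In two basic cases the criterion can be read directly from the fields.

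**Corollary 2**

*(a) Suppose that $\mathcal F$ is closed under $\varphi\mapsto1/\varphi$. Then case (i) holds if there are at most two equivalence classes of spins, and case (ii) holds otherwise.*

*(b) Suppose that $q=3$. Then case (i) holds if there are distinct spins $x,y$ with $\varphi(x)\ge\varphi(y)$ for all $\varphi\in\mathcal F$, and case (ii) holds otherwise.*

Consider $\mathcal F=\{\mathbf 1,\mu,1/\mu\}$, where $\mu$ takes at least three values. By Corollary 2 the problem is NP-hard, however close $\mu$ is to $\mathbf 1$. Its optimisation version is easy. Indeed, let $a$ maximise $\mu$ and let $b$ minimise it. The total field on a monochromatic component is a power of $\mu$, so the component can be recoloured with $a$ or $b$ at no loss. Some ground state therefore uses only $a$ and $b$, and it can be found with one minimum cut. The hardness comes from thermal fluctuations into the other spins.

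The mechanism is visible on a single edge $uv$ of weight $1+t$, with $\mu_u=(9,3,1)$ and $\mu_v=(1,3,9)$. Here $Z=169+27t$, and

$$\Pr(\sigma(u)=1,\ \sigma(v)=3)-\Pr(\sigma(u)=1)\Pr(\sigma(v)=3)=\frac{81\,t(1-t)}{Z^2}.$$

For $0<t<1$, a ferromagnetic edge makes two different spins positively correlated. The next theorem says that one such example is enough for hardness. It applies to every field set.

**Theorem 3** *Let $a$ and $b$ be inequivalent selectable spins. Suppose that some instance, with arbitrary ferromagnetic rational edge weights and fields from $\langle\mathcal F\rangle$, has vertices $u,v$ such that either*

- *the events $\sigma(u)=a$ and $\sigma(v)=b$ have positive covariance, or*
- *the events $\sigma(u)=b$ and $\sigma(v)=b$ have negative covariance.*

*Then the conclusion of Theorem 1(ii) holds for every rational $\lambda>1$.*

In statistical physics the local fields are usually random. Helmuth, Lee, Perkins, Ravichandran and Wu [14] gave algorithms for the Ising model with random fields that are strong relative to the degrees and interactions. When the graph and its interactions are unrestricted, our hardness survives randomisation of the fields.

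**Theorem 4** *Let $q=3$ and $\mu=(\theta,1,1/\theta)$, where $\theta$ is a sufficiently large fixed integer. Give each vertex the field $\mu$ or $1/\mu$, independently and uniformly. Suppose that, for every graph with rational edge weights $\lambda_e>1$, some fixed randomised polynomial-time algorithm approximates $Z$ within a factor $2$, with probability at least $0.99$ over the fields and its own coins. Then* NP $=$ RP.

Chen et al. [5] classified approximate counting when all local fields are available, and Backens et al. [2] weakened that assumption for two spins. Neither result applies to a restricted set of fields on three or more spins. The closest precedent for our hardness proof is due to Galanis, Guo, He, Štefankovič and Vigoda [9]. They proved that approximately counting proper colourings of bipartite graphs is NP-hard, using a path that reverses the sign of a correlation. We take that idea from them. Here the interactions are ferromagnetic, and we show that the sign can be reversed whenever a field set covered by Theorem 1 fails to split.

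Our results have two limitations. First, case (i) does not give an FPRAS. For $q>2$ even the zero-field problem is #BIS-hard [11]. Second, we do not classify all the field sets with $q\ge4$ that are not inconsistent. The algorithm still applies if such a set splits, and Theorem 3 still applies if its hypothesis holds, but the remaining cases are left open.

### 1.3 Implementing the parameters

A *weighted instance* has arbitrary rational edge weights $\lambda_e>1$ and fields from $\langle\mathcal F\rangle$. Stretching and thickening, as in [10], allow us to work with weighted instances.

**Observation 5** *Fix $\xi>0$, a degree bound, and a finite list of edge weights and of fields from $\langle\mathcal F\rangle$. A weighted instance of size $N$ that obeys these restrictions can be converted, in polynomial time, into a bounded-degree instance of* Potts$(\mathcal F,\lambda)$ *of size $O(N)$. Up to an easily computed factor, the two partition functions agree within a factor $e^{\xi N}$.*

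*Proof.* Suppose that $v$ has the field $\varphi_1\cdots\varphi_r$, with each $\varphi_i\in\mathcal F$. Give $v$ the trivial field, and attach $r$ leaves with fields $\varphi_1,\dots,\varphi_r$ by edges of weight $1+t$. The $i$th leaf contributes $t\varphi_i(\sigma(v))+\Sigma_{[q]}(\varphi_i)$. The ratio of this to $t\varphi_i(\sigma(v))$ tends to $1$ as $t\to\infty$.

Next, a path of $\ell\ge2$ edges of weight $\lambda$, with trivial fields inside, acts up to a known factor as one edge of weight $\lambda_\ell$, where

$$\frac{\lambda_\ell-1}{\lambda_\ell+q-1}=\Big(\frac{\lambda-1}{\lambda+q-1}\Big)^{\ell}.$$

We have $\lambda_\ell>1$ and $\lambda_\ell\to1$. So parallel copies of a long path approximate each of the finitely many required weights as closely as we wish. All these gadgets have constant size. □

### 1.4 Outline of the paper

Section 2 proves Theorem 1(i). Section 3 proves Lemma 9, which contains Theorem 3. Section 4 deduces Theorem 1(ii) and Corollary 2 from that lemma. Section 5 proves Theorem 4.

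## 2 An algorithm for field sets that split

This section establishes the following lemma, which needs no further assumption on $\mathcal F$ or $q$.

**Lemma 6** *If $\mathcal F$ splits, then the conclusion of Theorem 1(i) holds.*

A real function $f$ on a product of chains is *supermodular* if $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$. A rational supermodular function can be maximised in polynomial time, given an algorithm that evaluates it [12]. Lemma 6 follows from Lemmas 7 and 8.

### 2.1 Reducing the partition function to a log-supermodular sum

The representation below is related to the positive correlations of the fuzzy Potts model [13], in which the spins are also grouped into two blocks.

**Lemma 7** *Suppose that $\mathcal F$ splits. For each instance there is a rational supermodular function $f$ on $\{-1,+1\}^n$, where $n=|V|+2|E|$, such that $f$ can be evaluated in polynomial time and $\ln\sum_xe^{f(x)}=\ln Z+O(1)$.*

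*Proof.* Let $A$ and $B$ be the two blocks, and put $t=\lambda-1$. For $C\subseteq V$ let $w_A(C)=\Sigma_A(\prod_{v\in C}\mu_v)$, and define $w_B$ in the same way. The random-cluster expansion is

$$Z=\sum_{\omega\subseteq E}t^{|\omega|}\prod_{C}\big(w_A(C)+w_B(C)\big),$$

where $C$ ranges over the components of $(V,\omega)$. Define

$$R_A(\omega)=t^{|\omega|}\,\frac{\prod_Cw_A(C)}{\prod_{v\in V}w_A(\{v\})},$$

and similarly $R_B$. Choose a block for each component, and let $S$ be the union of the components that choose $A$. This gives

$$Z=\sum_{S,\ \omega_A,\ \omega_B}R_A(\omega_A)\,R_B(\omega_B)\prod_{v\in S}w_A(\{v\})\prod_{v\notin S}w_B(\{v\}),\tag{3}$$

where the edges of $\omega_A$ must lie inside $S$ and those of $\omega_B$ must lie inside $V\setminus S$.

We claim that $\ln R_A$ is supermodular. It suffices to show that $R_A(\omega\cup\{e\})/R_A(\omega)$, for $e\notin\omega$, does not decrease when another edge is added to $\omega$. The ratio is $t$ if the ends of $e$ are connected in $\omega$. If they lie in different components $C$ and $C'$, it is

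$$t\,\frac{w_A(C\cup C')}{w_A(C)\,w_A(C')}\le t.$$

The added edge may join $C$ to $C'$, which raises the ratio to $t$. It may join one of them to a third component, which does not lower the ratio, by (2). Otherwise it has no effect. The claim follows, and the same holds for $R_B$.

Encode a triple $(S,\omega_A,\omega_B)$ by $x\in\{-1,+1\}^n$, using $+1$ for $v\in S$, for $e\in\omega_A$ and for $e\notin\omega_B$. The logarithm of the summand in (3) is supermodular on the whole cube, and each constraint on the triple has the form $x_i\le x_j$. Drop the constraints, and subtract a penalty $P$ from the logarithm for each violated one. This preserves supermodularity. All summands lie within $e^{\pm O(N)}$, so a sufficiently large $P=O(N)$ changes the sum by a factor of at most $2$.

Finally, add $n^{-2}(\sum_ix_i)^2$ and round each value to a rational within $n^{-2}$. The added term raises every mixed second difference by $8n^{-2}$, and rounding lowers it by at most $4n^{-2}$. The result is the required function $f$. □

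### 2.2 Estimating a log-supermodular sum

Liu and Yin [18] recently gave a subexponential approximation scheme for #BIS, working with log-supermodular weights. We need polynomial time at a coarser accuracy, so we include a proof, without claiming priority for the statement. It combines the variational formula of Boué and Dupuis [4] with the sampled search trees of Kearns, Mansour and Ng [16].

**Lemma 8** *Fix $\varepsilon>0$. Let $f$ be a rational supermodular function on $\{-1,+1\}^n$ that can be evaluated in polynomial time. Then $F=\ln\sum_xe^{f(x)}$ can be estimated within $\varepsilon n$, with probability at least $3/4$, in polynomial time.*

*Proof.* We may assume that $n$ is large. Put $g(y)=\max_x(f(x)+x\cdot y)$ for $y\in\mathbb R^n$. This function is bounded below and is $1$-Lipschitz in the $\ell_1$ norm. Let $W$ be a standard Brownian motion in $\mathbb R^n$, and let $\Lambda=\ln\mathbb E\,e^{g(W_\tau)}$.

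Bound the maximum in $e^g$ from above by the sum over $x$, and from below by the term $x=\operatorname{sign}(y)$. With $\Phi$ denoting the normal distribution function, this gives

$$F+n\ln\Phi(\sqrt\tau)\ \le\ \Lambda-\tau n/2\ \le\ F.\tag{4}$$

Fix an integer $\tau$ with $-\ln\Phi(\sqrt\tau)\le\varepsilon/4$.

The variational formula (see [17] for functions that are bounded below) states that

$$\Lambda=\sup_u\ \mathbb E\Big[g\Big(W_\tau+\int_0^\tau u_r\,dr\Big)-\frac12\int_0^\tau|u_r|^2\,dr\Big],\tag{5}$$

where $u$ ranges over adapted drifts. We may restrict $u$ to $[-1,1]^n$. This is because truncation saves at least as much in the second term as it can lose in the first.

Fix an integer $T$ such that $\eta=\tau/T$ satisfies $\eta\le1$ and $(2+4\tau)\eta\le\varepsilon/4$. Let $\xi_1,\dots,\xi_T$ be the increments of $W$ over successive intervals of length $\eta$, and let $D=\eta^2\mathbb Z\cap[-\tau,\tau]$. A *strategy* sets $s_0=0$ and chooses each $s_j\in D^n$ as a function of $\xi_1,\dots,\xi_{j-1}$. Let $U$ be the largest value, over all strategies, of

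$$\mathbb E\Big[g(\xi_1+\dots+\xi_T+s_T)-\sum_{j=1}^T\frac{|s_j-s_{j-1}|^2}{2\eta}\Big].$$

A strategy defines a piecewise constant drift, so $U\le\Lambda$.

Conversely, given $u$, let $s_j$ be $\int_0^{(j-1)\eta}u_r\,dr$ rounded towards zero into $D^n$. Each coordinate of $s_T$ is within $2\eta$ of the full integral. By Cauchy–Schwarz, the quadratic cost before rounding is at most that of $u$. Rounding adds at most $4\eta^2$ per coordinate per step. The $s_j$ may also depend on the Brownian bridges within the intervals. These are independent of the increments, so we may fix them at values that do at least as well as the average. Hence

$$\Lambda-(2+4\tau)\eta n\ \le\ U\ \le\ \Lambda.\tag{6}$$

By backward induction, $U=U_0(0,0)$, where $U_T(y,s)=g(y+s)$ and

$$U_{j-1}(y,s)=\max_{s'\in D^n}\Big[\mathbb E\,U_j(y+\xi_j,s')-\frac{|s'-s|^2}{2\eta}\Big].\tag{7}$$

Each $U_j$ is $1$-Lipschitz in $y$ in the $\ell_1$ norm.

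Build a tree of depth $T$ in which each internal node has $M$ children, and label its edges by independent copies of $\xi_1$. Let $y_z$ be the sum of the labels on the path to the node $z$. Define $\widehat U$ by (7), replacing each expectation by the average over the children.

Fix an internal node of depth $j-1$ and a vector $s'$. By Gaussian concentration, the average of $U_j(\cdot,s')$ over the children differs from its expectation by more than $1/T$ with probability at most $2\exp(-M/(2\eta nT^2))$. There are at most $M^T|D|^n$ such pairs. So if $M$ is a sufficiently large multiple of $n^2$, then with probability at least $0.9$ no such deviation occurs, and $|\widehat U-U|\le1$.

It remains to compute $\widehat U$. Give each internal node $z$ a variable $s_z\in D^n$ and each leaf $z$ a variable $x_z\in\{-1,+1\}^n$. Write $z^-$ for the parent of $z$, and take $s_{z^-}=0$ at the root. Then $\widehat U$ is the maximum of

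$$\sum_{z\text{ leaf}}M^{-T}\big(f(x_z)+x_z\cdot(y_z+s_{z^-})\big)-\sum_{z\text{ internal}}M^{-\operatorname{depth}(z)}\frac{|s_z-s_{z^-}|^2}{2\eta}.$$

Every term is supermodular, and there are polynomially many variables. So the maximum can be found in polynomial time. Generating the labels to finite precision changes it by at most $1$. The lemma now follows from (4) and (6). □

## 3 Reduction from Gap Max Cut to the Potts model

Fix inequivalent selectable spins $a$ and $b$, and let $e_x$ denote the unit vector of the spin $x$. A *pinned instance* is a weighted instance in which the fields may also be multiplied by vectors $\mathbf 1+se_a$ and $\mathbf 1+se_b$, for rational $s>0$. We call these extra factors *pins*.

The *covariance matrix* of two vertices $u,v$ of a pinned instance has entries

$$K_{xy}=\Pr(\sigma(u)=x,\ \sigma(v)=y)-\Pr(\sigma(u)=x)\Pr(\sigma(v)=y).$$

We allow $u=v$. Let $\mathcal K$ be the closure of the set of positive multiples of covariance matrices. Every matrix in $\mathcal K$ has zero row and column sums. A single vertex whose field is proportional to the probability vector $p$ contributes

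$$C(p)=\operatorname{diag}(p)-pp^{\mathsf T}=\sum_{x<y}p_xp_y\,(e_x-e_y)(e_x-e_y)^{\mathsf T}.\tag{8}$$

Theorem 3 is a special case of the following lemma.

**Lemma 9** *Suppose that some $K\in\mathcal K$ has $K_{ab}>0$ or $K_{bb}<0$. Then the conclusion of Theorem 1(ii) holds for every rational $\lambda>1$.*

### 3.1 Constructing a repulsive gadget

**Lemma 10** *The set $\mathcal K$ is closed under matrix multiplication.*

*Proof.* It suffices to consider covariance matrices $K$ and $K'$ of pairs $(u,v)$ and $(u',v')$ in disjoint pinned instances. Let $X$ and $Y$ be the indicators of $\sigma(u)=x$ and $\sigma(v')=y$, each centred in its own instance.

Join $v$ to $u'$ by an edge of weight $1+t$. This multiplies the product measure by $1+t\sum_z[\sigma(v)=z][\sigma(u')=z]$. In the joined instance, $X$ and $Y$ have means $O(t)$, while $XY$ has mean $t\sum_zK_{xz}K'_{zy}+O(t^2)$. So the covariance matrix of $(u,v')$ is $tKK'+O(t^2)$. Divide by $t$ and let $t\to0$. □

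A *gadget* is a pinned instance with two non-adjacent terminals, both with trivial fields. We write $M(x,y)$ for its partition function when the terminals have spins $x$ and $y$.

**Lemma 11** *Under the hypothesis of Lemma 9 there is a gadget with*

$$r:=\frac{M(a,b)\,M(b,a)}{M(a,a)\,M(b,b)}>1.$$

*Proof.* Let $p$ be proportional to $\mathbf 1+se_a$. By (8), as $s\to\infty$,

$$s\,C(p)\to\sum_{x\ne a}(e_a-e_x)(e_a-e_x)^{\mathsf T}.$$

The limit is the Laplacian of a star. Its largest eigenvalue is $q$, which is simple and has eigenvector $\chi_a=e_a-\mathbf 1/q$. Taking normalised powers and using Lemma 10, we get $\chi_a\chi_a^{\mathsf T}\in\mathcal K$. In the same way $\chi_b\chi_b^{\mathsf T}\in\mathcal K$.

Put $d=e_a-e_b$, so that $d\cdot\chi_a=1$ and $d\cdot\chi_b=-1$. Since $K$ has zero row and column sums,

$$d^{\mathsf T}(\chi_a\chi_a^{\mathsf T}K\chi_b\chi_b^{\mathsf T})\,d=-K_{ab},\qquad d^{\mathsf T}(\chi_b\chi_b^{\mathsf T}K\chi_b\chi_b^{\mathsf T})\,d=K_{bb}.$$

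One of these is negative. Hence some actual pinned instance has vertices $u,v$ whose covariance matrix $K^*$ satisfies $d^{\mathsf T}K^*d<0$.

Let $p$ and $p'$ be the marginal distributions of $u$ and $v$. Attach one terminal to $u$ and the other to $v$, by edges of weight $1+t$. Up to a constant factor,

$$M(x,y)=(1+tp_x)(1+tp'_y)+t^2K^*_{xy}.\tag{9}$$

Thus $\ln r=-t^2d^{\mathsf T}K^*d+O(t^3)$, which is positive for small $t$. □

### 3.2 The reduction

Write $\operatorname{mc}(J)$ for the size of a maximum cut of a graph $J$. For some constant $\delta>0$, the following problem is NP-hard ([1]; see also [9, Theorem 3]).

**Name.** Gap Max Cut.

**Instance.** A graph $J$ with $n$ vertices and maximum degree at most $3$, and an integer $\kappa$, such that $\operatorname{mc}(J)\le\kappa$ or $\operatorname{mc}(J)\ge\kappa+\delta n$.

**Output.** Which of the two alternatives holds.

We first encode $J$ as a pinned instance, and then remove the pins. All constants below are independent of $J$, and we may assume that $n$ is large.

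Take the gadget of Lemma 11, and fix an integer $k$ with $r^{k\delta}\ge e^{20}$. Replace each edge of $J$ by $2k$ copies of the gadget, $k$ in each direction. For $x,y\in\{a,b\}$ we have

$$M(x,y)\,M(y,x)=M(x,x)\,M(y,y)\,r^{[x\ne y]}.\tag{10}$$

Using two pins, give each vertex $v$ of $J$ the field whose value is $L\,M(x,x)^{-k\deg(v)}$ at $x\in\{a,b\}$ and $1$ elsewhere. Here $L$ is a large constant.

By (10), an assignment of $a$ and $b$ to the vertices of $J$ contributes $L^nr^{kj}$, where $j$ is the size of the corresponding cut. For large $L$, changing a vertex of $J$ from any spin outside $\{a,b\}$ to $a$ multiplies the contribution by at least $q$. So allowing the other spins multiplies the total by at most $2^n$. The partition function $Z^*$ of the pinned instance therefore satisfies

$$L^nr^{k\operatorname{mc}(J)}\le Z^*\le4^nL^nr^{k\operatorname{mc}(J)}.\tag{11}$$

To remove the pins, take two disjoint copies $X_a$ and $X_b$ of a bounded-degree expander with $n'$ vertices, where $n\le n'\le4n$ [8]. There is a constant $h>0$ such that every set $S$ of at most $n'/2$ vertices has at least $h|S|$ boundary edges.

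For $z\in\{a,b\}$, replace each pin $\mathbf 1+se_z$ by an edge of weight $1+s$ to a vertex of $X_z$. Spread these edges evenly, so that degrees stay bounded. Let $\psi_z\in\langle\mathcal F\rangle$ witness that $z$ is selectable. Give each vertex of $X_z$ the field $\psi_z^{\ell}$, and give each edge of $X_z$ the weight $L'$. We normalise the weight of $X_z$ so that its all-$z$ configuration has weight $1$. Let $Z'$ be the resulting partition function. The configurations with $X_a$ all $a$ and $X_b$ all $b$ contribute exactly $Z^*$, so $Z'\ge Z^*$.

For an upper bound, fix a configuration on the two expanders. Changing one of its spins changes the partition function of the rest of the instance by a factor of at most $\Gamma$, for a constant $\Gamma$ independent of $\ell$ and $L'$. If each $X_z$ is monochromatic in a spin equivalent to $z$, then that partition function is $Z^*$, by symmetry. Let $x$ be a most frequent spin on $X_z$. There are two cases.

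- Suppose that $x$ is equivalent to $z$, and that $j$ vertices of $X_z$ have other spins. Each other spin class has at most $n'/2$ vertices, so at least $hj/2$ edges are bichromatic. The weight of $X_z$ is at most $L'^{-hj/2}$, and $j$ changes make it monochromatic.
- Suppose that $x$ is not equivalent to $z$. The weight of $X_z$ is then at most $\vartheta^{\ell n'/q}$, for a constant $\vartheta<1$. At most $n'$ changes make it all $z$.

Summing over the configurations of both expanders gives

$$Z'\le Z^*\Big[q\big(1+q\Gamma L'^{-h/2}\big)^{n'}+\big(q\Gamma\vartheta^{\ell/q}\big)^{n'}\Big]^2\le e^nZ^*,$$

provided that $L'$ and $\ell$ are sufficiently large constants.

We now have a weighted instance of size $O(n)$, with bounded degree and with parameters from a fixed finite list. Observation 5 converts it into an instance of Potts$(\mathcal F,\lambda)$ of size $N=O(n)$, with a further error of at most $e^n$.

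Choose $c>0$ so that $cN\le n$. By (11), an approximation within $e^{cN}$ determines $k\operatorname{mc}(J)\ln r$ up to an additive error of $5n$. The two alternatives of Gap Max Cut differ by at least $20n$ in this quantity. This proves Lemma 9.

## 4 The classification

We now prove Theorem 1(ii) and Corollary 2. We first need a supply of selectable spins.

**Lemma 12** *Every field in $\langle\mathcal F\rangle$ attains its maximum at some selectable spin.*

*Proof.* Suppose that $\psi\in\langle\mathcal F\rangle$ has two inequivalent maximisers, distinguished by $\varphi\in\mathcal F$. For large $k$, the maximisers of $\psi^k\varphi$ form a proper subset of those of $\psi$. Repeat until a single equivalence class remains. □

Assume that $\mathcal F$ does not split. Singletons are FKG blocks, so $q\ge3$. In each case below we verify the hypothesis of Lemma 9. Row $x$ of $C(p)$ is $p_x(e_x-p)^{\mathsf T}$. Hence, for $a\ne b$,

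$$\big(C(p)C(p')\big)_{ab}=p_ap'_b\,\big(p\cdot p'-p_b-p'_a\big).\tag{12}$$

### 4.1 Inconsistent field sets

Take coefficients $c_\varphi$ as in the definition of inconsistency, scaled so that $c_\mu=1$ for some non-constant $\mu\in\mathcal F$. By simultaneous Diophantine approximation, there is a sequence of integers $k\to\infty$ along which every $kc_\varphi$ is within $o(1)$ of a non-negative integer $k_\varphi$. Put $\nu_k=\prod_{\varphi\ne\mu}\varphi^{k_\varphi}$. Then, up to a scalar factor,

$$\nu_k(x)=(1+o(1))\,\mu(x)^{-k}\qquad\text{for every spin }x.\tag{13}$$

Apply Lemma 12 to $\mu$, and to $\nu_k$ for large $k$. It shows that some maximiser of $\mu$ and some minimiser of $\mu$ are selectable. These two spins are inequivalent.

*Case 1: $\mu$ takes at least three values.* Let $a$ be a selectable maximiser of $\mu$ and $b$ a selectable minimiser. Let $q_+$ and $q_-$ be the numbers of maximisers and minimisers. Take $p=\mu^k/S$ and $p'=\nu_k/S'$, where $S$ and $S'$ are the normalising sums and $\nu_k$ is scaled as in (13). Then

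$$SS'\big(p\cdot p'-p_b-p'_a\big)=\sum_x\mu(x)^k\nu_k(x)-\sum_x\mu(b)^k\nu_k(x)-\sum_x\mu(x)^k\nu_k(a).$$

The right-hand side tends to $q-q_--q_+$, which is positive. By (12) and Lemma 10, the matrix $K=C(p)C(p')$ lies in $\mathcal K$ and has $K_{ab}>0$ for large $k$.

*Case 2: $\mu$ takes exactly two values.* Since $\mathcal F$ does not split, one of the two level sets of $\mu$ is not an FKG block. Call it $A$, and let $\alpha,\beta,\gamma$ violate (2). Choose selectable spins $a\in A$ and $b\notin A$.

Let $\pi$ be the probability vector that is proportional to $\alpha$ on $A$ and zero elsewhere. It is the limit of the normalisations of $\alpha\mu^k$ or of $\alpha\nu_k$, according to which level set $A$ is. So $C(\pi)\in\mathcal K$.

Let $p$ and $p'$ be the normalisations of $\beta$ and $\gamma$, and put $K=C(p)C(\pi)C(p')\in\mathcal K$. Since $C(\pi)e_b=0$,

$$K_{bb}=p_bp'_b\ p^{\mathsf T}C(\pi)\,p'.$$

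This is a positive multiple of $\Sigma_A(\alpha\beta\gamma)\Sigma_A(\alpha)-\Sigma_A(\alpha\beta)\Sigma_A(\alpha\gamma)$, so $K_{bb}<0$.

### 4.2 Three spins

Let $q=3$. Suppose that $\varphi(x)\ge\varphi(y)$ for all $\varphi\in\mathcal F$, for some $x\neq y$. Then $\{x,y\}$ is an FKG block, and $\mathcal F$ splits. So no such pair exists.

Let $Q$ be the convex cone generated by the vectors $\ln\varphi$ in the plane $\mathbb R^3/\mathbb R\mathbf 1$. The three lines on which two coordinates agree divide this plane into six open sectors, one for each strict ordering of the spins. We have just seen that $Q$ lies in none of the six closed half-planes bounded by these lines.

It follows that $Q$ meets two opposite sectors. Indeed, $Q$ is neither a point nor a ray. If it is a line, it is not one of the three dividing lines, and the claim is clear. Otherwise $Q$ is the closure of its interior, and the sectors that it meets are consecutive. Any three consecutive sectors lie in one of the half-planes. So $Q$ meets at least four, and these include an opposite pair.

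The directions of non-negative integer combinations of the $\ln\varphi$ are dense in $Q$. We may therefore name the spins $a,z,b$ so that some $\mu,\nu\in\langle\mathcal F\rangle$ satisfy

$$\mu(a)>\mu(z)>\mu(b),\qquad\nu(b)>\nu(z)>\nu(a).$$

The spins $a$ and $b$ are selectable and inequivalent. Let $p$ and $p'$ be the normalisations of $\mu^k$ and $\nu^k$. Then

$$p\cdot p'-p_b-p'_a=p_zp'_z-p'_a(p_z+p_b)-p_b(p'_z+p'_a).$$

As $k\to\infty$ we have $p_b=o(p_z)$ and $p'_a=o(p'_z)$, so this is eventually positive. By (12), Lemma 9 applies. The proof of Theorem 1 is complete.

### 4.3 The explicit criteria

We deduce Corollary 2. For part (a), a set of pairwise equivalent spins satisfies (2) with equality. So $\mathcal F$ splits if there are at most two classes. If there are at least three, then $\mathcal F$ is inconsistent. Moreover, every partition into two blocks has a block $A$ on which some $\varphi\in\mathcal F$ is non-constant. By Cauchy–Schwarz, (2) fails on $A$ for $(\alpha,\beta,\gamma)=(\mathbf 1,\varphi,1/\varphi)$.

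For part (b), $\mathcal F$ splits exactly when some pair of spins is an FKG block. This holds if all fields order the pair in the same way. It fails, with $\alpha=\mathbf 1$, if two fields order the pair strictly in opposite ways.

## 5 Random fields

We finish by proving Theorem 4. Name the spins $a=1$, $z=2$ and $b=3$, and put $d=e_a-e_b$. We can no longer choose the sign of a field. Instead, we arrange that a vertex with the wrong sign transmits very little correlation.

Suppose for now that we have two reference vertices, frozen at $a$ and $b$. The gadget is a path of three edges of weight $1+t$, with internal vertices $u$ and $v$. Join $u$ to the reference $b$, and $v$ to the reference $a$, by edges of weight $m=\lfloor\sqrt\theta\rfloor$.

The total field at $u$ is then $(\theta,1,m/\theta)$ or $(1/\theta,1,m\theta)$, with equal probability. Let $p$ be its normalisation, and define $p'$ in the same way at $v$. By (8), as $\theta\to\infty$,

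$$\theta\,\mathbb E\,C(p)\to\tfrac12(e_a-e_z)(e_a-e_z)^{\mathsf T},\qquad\theta\,\mathbb E\,C(p')\to\tfrac12(e_z-e_b)(e_z-e_b)^{\mathsf T}.$$

Since $p$ and $p'$ are independent, $\theta^2\,\mathbb E[d^{\mathsf T}C(p)C(p')d]\to-1/4$. Fix any $\theta$ large enough that this expectation is negative.

Define $M$ and $r$ for the random gadget as in Lemma 11. By (9) and the proof of Lemma 10,

$$\ln r=-t^3\,d^{\mathsf T}C(p)C(p')\,d+O(t^4).$$

So we may fix a small rational $t$ with $\rho:=\mathbb E\ln r>0$. Put $\ell_x=\mathbb E\ln M(x,x)$ for $x\in\{a,b\}$.

Let $J$ be an $n$-vertex instance of Gap Max Cut, and put $k=n^4$ and $L=2^{n^5}$. Replace each edge of $J$ by $k$ gadgets in each direction. Join each vertex $w$ of $J$ to the reference $x\in\{a,b\}$ by an edge whose rational weight is within a factor $2$ of $Le^{-k\deg(w)\ell_x}$.

By Hoeffding's inequality, the following holds with probability $1-o(1)$. For every edge of $J$ and every assignment to its ends, the sum of the logarithms of its gadget weights is within $n^{5/2}$ of its mean. The random fields on the vertices of $J$ contribute only $O(n)$ to $\ln Z$. The spin $z$ is suppressed on those vertices, because $\ln L\gg k$. Taking logarithms and expectations in (10), we obtain

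$$\ln Z=n\ln L+k\rho\operatorname{mc}(J)+o(k).\tag{14}$$

A constant-factor approximation of $Z$ therefore determines $\operatorname{mc}(J)$.

To realise the references, replace each by a path with $R=n^{20}$ vertices and edge weights $2^{R^2}$, making all attachments at its first vertex. The spins of the two attachment vertices affect the rest of the partition function by a factor of at most $e^{O(n^6)}$. Configurations in which either path is not monochromatic are negligible.

Consider the event that the fields $\mu$ outnumber the fields $1/\mu$ by at least $n^7$ on the first path, and that the reverse holds on the second. By the central limit theorem, it has probability $1/4-o(1)$. On this event, the partition function is within a factor $1+o(1)$ of a known multiple of the one with frozen references.

The graph and its edge weights have polynomial size and do not depend on the random fields. The reduction draws the fields itself, repeats until the event occurs, and then runs the assumed algorithm. Conditioned on the event, that algorithm fails with probability at most $0.05$ for large $n$, and (14) still holds with probability $1-o(1)$. Hence NP $\subseteq$ BPP, which implies NP $=$ RP. This proves Theorem 4.
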